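\documentclass[11pt]{amsart}
\usepackage{a4wide,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HN}{\mathcal{H}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pot}{\mathrm{Pot}_N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[The maximum of the Coulomb gas potential]{A short proof of the law of large numbers for the bulk maximum of the two-dimensional Coulomb gas potential}
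\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the maximum of the potential of an $N$-particle two-dimensional Coulomb gas, over a fixed disk in the interior of the droplet, is $(\beta^{-1/2}+o(1))\log N$ in probability. This was proved by Lambert, Lebl\'e and Zeitouni for quadratic confinement, and by Peilen for a general class of $C^5$ confinements with connected droplet. Our proof applies to every fixed $\beta>0$ and every $C^3$ confinement satisfying Peilen's growth, nondegeneracy and boundary regularity assumptions. The droplet may be disconnected.

The main step compares the potential with an approximately Gaussian field by moving a fixed number of particles from one place to another. Local energy laws, screening, precise free energy expansions and Gaussian multiplicative chaos are not needed.
\end{abstract}
\maketitle

\section{Introduction}

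\subsection{The Model}
Fix $\beta>0$ and let $\g(x)=-\log|x|$. The two-dimensional Coulomb gas with confinement $V$ is the random configuration $X=(x_1,\dots,x_N)\in\R^{2N}$ with law
\begin{equation}\label{gibbs}
d\PP(X)=\frac{1}{Z_{N,\beta}}e^{-\beta\HN(X)}\,dX,\qquad
\HN(X)=\frac12\sum_{i\ne j}\g(x_i-x_j)+N\sum_{i=1}^NV(x_i).
\end{equation}
The \emph{equilibrium measure} $\mu$ is the probability measure minimizing
\[
\mathcal I_V(\mu)=\frac12\iint\g(x-y)\,d\mu(x)d\mu(y)+\int V\,d\mu .
\]
Its support $\Sigma$ is compact and is called the \emph{droplet}. Under the assumptions of \S\ref{assumptions}, it is classical \cite{ST97} that $\mu$ has density $\frac1{2\pi}\Delta V\one_\Sigma$, which we also denote by $\mu$, and that for some constant $c_V$ the $C^1$ function
\begin{equation}\label{zeta}
\zeta=\g*\mu+V-c_V
\end{equation}
is nonnegative and vanishes on $\Sigma$. We write
\[
\nu=\sum_i\delta_{x_i}-N\mu,\qquad |\nu|=\sum_i\delta_{x_i}+N\mu .
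\]

\subsection{Main Result}
The \emph{potential} of the gas is
\[
\Pot(z)=\int\log|z-x|\,d\nu(x).
\]
Let $\D(x,r)$ be the closed disk with center $x$ and radius $r$.

\begin{theo}\label{main}
Let $\beta>0$, and let $V\in C^3(\R^2)$ satisfy \textbf{(A1)}--\textbf{(A3)} of \S\ref{assumptions}. Let $r>0$, and suppose that $\D(x_0,r)$ is contained in $\Sigma$ and does not meet $\partial\Sigma$. Then, as $N\to\infty$,
\[
\frac1{\log N}\max_{z\in\D(x_0,r)}\Pot(z)\longrightarrow\frac1{\sqrt\beta}\qquad\text{in probability.}
\]
\end{theo}

Peilen's theorem \cite[Theorem 1]{P24} is the case in which $V\in C^5$ and $\Sigma$ is connected.

Our proof rests on a bound for the exponential moments of the potential at integer multiples of $\beta$. To state it, fix an integer $k\ge3$ and set
\[
\delta=k^{-2},\qquad \eta=N^{-1/2},\qquad \epsilon=N^{\delta}\eta .
\]
Let $\rho$ be a smooth radial probability density supported in the unit disk, let $\rho_\ell=\ell^{-2}\rho(\cdot/\ell)$, and put
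\[
u=\Pot*\rho_\eta,\qquad \bar u=u*\rho_\epsilon,\qquad M(z)=\max_{\D(z,\epsilon)}u .
\]
Note that $\bar u\le M$. Let $\G_m$ be the set of configurations of distinct points for which $\|u\|_{L^\infty(\R^2)}\le(\log N)^m$. We will see that $\PP(\G_2)\to1$.

\begin{propo}\label{exchange}
Let $\beta$ and $V$ be as in Theorem \ref{main}, and let $\K$ be a compact subset of the interior of $\Sigma$. For each fixed $k\ge3$, all large $N$ and all $z,w\in\K$,
\[
\E\Big[\one_{\G_6}\,e^{\beta k(M(z)-\bar u(w))}\Big]\le N^{\beta k^2/2+\beta+2}.
\]
\end{propo}

What matters is that the leading term $\beta k^2/2$ has exactly the value predicted by the Gaussian free field, while the rest of the exponent does not grow with $k$.

\subsection{Assumptions}\label{assumptions}
We work under the standing assumptions of \cite{P24}, with some $\alpha\in(0,1)$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{Growth and regularity.} $V$ is locally $C^{2,\alpha}$ and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$.
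\item[\textbf{(A2)}] \textbf{Nondegeneracy.} $\Delta V$ is bounded below by a positive constant on the coincidence set $\{\zeta=0\}$, and this set is $\Sigma$.
\item[\textbf{(A3)}] \textbf{Regularity of the free boundary.} $\partial\Sigma$ has no singular points and consists of finitely many $C^{2,\alpha}$ curves. Thus $\Sigma$ is the closure of a bounded open set of class $C^{2,\alpha}$.
\end{enumerate}
In \cite{P24} the identity $\{\zeta=0\}=\Sigma$ is recorded just after \textbf{(A2)} and used throughout; we have made it part of the assumption. By \textbf{(A1)}, $\zeta(x)\ge c\log|x|$ for some $c>0$ and all large $|x|$. Hence
\begin{equation}\label{integrable}
\int_{\R^2}e^{-\beta N\zeta/2}\le C\qquad\text{for all large }N.
\end{equation}

Apart from basic potential theory we quote three classical facts, all for use in \S\ref{constantsec}. Here $n$ is the outer normal to $\Sigma$, and the $\Sigma_j$ are the components of $\Sigma$.
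\begin{enumerate}
\item[(F1)] Let $\phi$ be locally $C^{0,\alpha}$ on $\R^2$. A solution of $\Delta h=\phi$ in $\Sigma^c$ that vanishes continuously on $\partial\Sigma$ is $C^{2,\alpha}$ up to $\partial\Sigma$ \cite[Lemma 6.18]{GT01}.
\item[(F2)] Let $G$ be the Green function of the unbounded component of $\Sigma^c$ with pole at infinity, extended by zero. Let $\omega=\frac1{2\pi}\partial_nG$, the derivative being taken from outside $\Sigma$. Then $\omega$ is a probability density on $\partial\Sigma$, and $G(x)-\int_{\partial\Sigma}\log|x-y|\,\omega(y)\,ds(y)$ is constant on $\R^2$ \cite{ST97}. By (F1), $\omega\in C^{1,\alpha}(\partial\Sigma)$.
\item[(F3)] If $\chi\in C^{0,\alpha}(\Sigma)$ and $\int_{\Sigma_j}\chi=\int_{\partial\Sigma_j}\omega$ for all $j$, then the Neumann problem $\Delta h=\chi$ in $\Sigma$, $\partial_nh=\omega$ on $\partial\Sigma$, has a solution $h\in C^{2,\alpha}(\Sigma)$. This is \cite[Theorem 6.31]{GT01} combined with the Fredholm alternative; see also \cite{N14}.
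\end{enumerate}

\subsection{Connection with Literature}
The law of large numbers was first proved for the Ginibre ensemble by Lambert \cite{Lam20}. Lambert, Lebl\'e and Zeitouni \cite{LLZ23} extended it to all $\beta$ for quadratic $V$. They compute exponential moments of multiscale linear statistics by transport. The central difficulty is a first-order error term, the anisotropy, which must be shown to be small. For this they rely on the local laws of \cite{AS21} and the free energy comparisons of \cite{LS18,S23}, which in turn rest on a screening construction. Their lower bound then comes from the multiplicative chaos results of \cite{LOS18,CFLW21}. Peilen \cite{P24} carries this argument over to general $V$ by supplying the missing bound on one macroscopic linear statistic.

We replace the analysis of the anisotropy by Proposition \ref{exchange} and the comparison in Lemma \ref{compare}. To our knowledge this step is new. It uses the old idea of reading $e^{\beta\Pot}$ as the weight for inserting a particle \cite{W63}. Relocation of finitely many particles also underlies Thoma's overcrowding estimates \cite{T24}.

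The other steps adapt known ideas, and we prove them in full.
\begin{itemize}
\item The change of variables is that of \cite{J98,LS18}. Its first-order term is the random variable appearing in the Ward identities of \cite{AHM15,BBNY19}. In one dimension, the approximate Gaussianity of this variable is exploited in \cite{LLW19}.
\item The a priori bound resamples one particle and applies the maximum principle, in the manner of Ameur \cite{A21} and Thoma \cite{T25}. Cohen and Hern\'andez \cite{CH25} use resampling to bound the potential, and through it linear statistics, in dimension $d\ge3$.
\item The truncated second moment argument is standard for log-correlated fields. Our version is close to \cite{B17,LOS18}.
\item Proposition \ref{constant} is a version of Peilen's macroscopic estimate, with a vector field of the type used in \cite{LS18,P24}. Lemma \ref{commutator} reproves special cases of the global energy bound of \cite{SS15} and the commutator estimate of \cite{LS18,S20}.
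\end{itemize}

\subsection{Proof Structure and Outline of Paper}
A small displacement of all the particles can raise the potential by a logarithmic bump centered at $z$. Let $W(z)$ be the first-order cost of this displacement. The second-order cost is nearly deterministic, so $W$ has the Laplace transform of a log-correlated Gaussian field, and its maximum is easy to find.

To compare $W$ with $\Pot$, we apply such a displacement to Proposition \ref{exchange}. The factor $N^{\beta k^2/2}$ cancels. What remains says that $\Pot-W$, after smoothing, is within $O(k^{-1}\log N)$ of a random constant. One macroscopic change of variables shows that this constant is $o(\log N)$, and we let $k\to\infty$.

Section \ref{mainsec} deduces Theorem \ref{main} from Proposition \ref{exchange} and three further estimates. Section \ref{techsec} proves all four.

\section{Proof of the Main Theorem}\label{mainsec}

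\subsection{Infrastructure}
We abbreviate $\Phi=\Pot$ and $\D=\D(x_0,r)$. Fix a smooth $\chi\ge0$, compactly supported in the interior of $\Sigma\setminus\D$, with $\int_{\Sigma_j}\chi=\int_{\partial\Sigma_j}\omega$ for all $j$. In particular $\int\chi=1$. Fix a closed disk $\D'$ in the interior of $\Sigma$, concentric with $\D$, slightly larger, and disjoint from $\supp\chi$. Set
\[
\K=\D'\cup\supp\chi,\qquad R=N^{-\delta},\qquad \tau=\log(R/\epsilon)=(\tfrac12-2\delta)\log N .
\]

The integer $k$ stays fixed until the end of this section, and $N$ is large. Constants $c,C$ and the symbols $\lesssim$, $O$, $o$ may depend on $V,\beta,k,\rho,\chi,\K$, but not on the configuration or on the points and scales under consideration. The letter $L$ denotes a fixed power of $\log N$, which may change from line to line. An event holds \emph{with high probability} if its probability tends to $1$.

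If $h+CN|\cdot|^2$ is subharmonic near $\D(x,2\eta)$, and $\sigma$ is a radial probability density supported in $\D(0,2\eta)$, then the mean value inequality gives
\begin{equation}\label{submean}
h(x)\le h*\sigma(x)+4C .
\end{equation}
Since $\mu$ is bounded, this applies to $\Phi$, also when some particles are deleted.

For $z\in\K$ and $\epsilon\le\ell\le R$, define
\[
f_{z,\ell}=\g*(\rho_\ell-\rho_R)(\cdot-z),\qquad \langle f,h\rangle=\frac1{2\pi}\int\nabla f\cdot\nabla h .
\]
By Newton's theorem and scaling, $f_{z,\ell}$ vanishes outside $\D(z,R)$, and
\begin{equation}\label{fbounds}
f_{z,\ell}(x)=\log_+\frac{R}{|x-z|\vee\ell}+O(1),\qquad |\nabla^jf_{z,\ell}(x)|\lesssim(|x-z|+\epsilon)^{-j}\quad(j=1,2).
\end{equation}
Similarly $\g*\rho_\ell*\rho_{\ell'}(x)=-\log(|x|\vee\ell\vee\ell')+O(1)$, and therefore
\begin{equation}\label{cov}
\langle f_{z,\ell},f_{w,\ell'}\rangle=\log_+\frac{R}{|z-w|\vee\ell\vee\ell'}+O(1).
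\end{equation}
The left side is exactly zero if $|z-w|\ge2R$.

Call $f$ \emph{admissible} if it is a linear combination of at most three functions $f_{z,\ell}$, with coefficients bounded by a fixed constant. For such $f$ put
\[
\psi_f=-\frac{\nabla f}{2\pi N\mu},\qquad T_f=\mathrm{Id}+\psi_f,\qquad
W[f]=\sum_i\Big(\psi_f(x_i)\cdot\nabla_{x_i}\HN-\frac1\beta\dv\psi_f(x_i)\Big).
\]
The map $T_f$ acts on configurations particle by particle, and $W[f]$ is linear in $f$. We write $W(z)=W[f_{z,\epsilon}]$, and $u_X$ for the function $u$ of the configuration $X$.

\begin{prop}[A priori bound]\label{apriori}
With high probability, $\|u\|_\infty\le C\log N$ and $N\zeta(x_i)\le C\log N$ for all $i$. In particular $\PP(\G_2)\to1$.
\end{prop}

\begin{prop}[Transport]\label{transport}
Let $\G=\G_4$. The following hold uniformly over admissible $f$.
\begin{enumerate}
\item[(a)] $\G_2\subseteq T_f\G\subseteq\G_6$.
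\item[(b)] For $X\in\G$ we have $\|u_{T_fX}-u_X-f\|_\infty=o(1)$.
\item[(c)] Uniformly over measurable $\Theta\ge0$,
\[
\E[\one_{T_f\G}\,\Theta]=(1+o(1))\,\E\Big[\one_\G\,(\Theta\circ T_f)\,e^{-\beta W[f]-\frac\beta2\langle f,f\rangle}\Big].
\]
\end{enumerate}
\end{prop}

\begin{prop}[The additive constant]\label{constant}
The random variables $\int\bar u\chi$ are bounded in probability as $N\to\infty$.
\end{prop}

Take $\Theta=1$ in (c). The left side tends to $1$ by (a) and Proposition \ref{apriori}. Replacing $f$ by $-f$, we obtain
\begin{equation}\label{laplace}
\E\big[\one_\G\,e^{\beta W[f]}\big]=(1+o(1))\,e^{\frac\beta2\langle f,f\rangle}\qquad\text{uniformly over admissible }f.
\end{equation}

\subsection{Proof of Main Theorem}
We first compare the potential with $W$, and then find the maximum of $W$.

\begin{lem}\label{compare}
Let $C_\beta=4+3/\beta$. With high probability, for all $z\in\D'\cap\epsilon\Z^2$,
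\[
W(z)-\frac{C_\beta}k\log N\le\bar u(z)\le M(z)\le W(z)+\frac{C_\beta}k\log N .
\]
\end{lem}

\begin{proof}
Let one of the points $z,w$ lie in $\D'$ and the other in $\supp\chi$. Set
\[
f=k(f_{z,\epsilon}-f_{w,\epsilon}),\qquad \Theta=e^{\beta k(M(z)-\bar u(w))}.
\]
By \eqref{fbounds}, $f=k\tau+O(1)$ on $\D(z,\epsilon)$ and $f=-k\tau+O(1)$ on $\D(w,\epsilon)$. So Proposition \ref{transport}(b) gives $\Theta\circ T_f=\Theta\,e^{2\beta k^2\tau+O(1)}$ on $\G$. By \eqref{cov}, $\frac12\langle f,f\rangle=k^2\tau+O(1)$. Proposition \ref{transport}(a),(c) and Proposition \ref{exchange} now yield
\begin{equation}\label{cancel}
\E\Big[\one_\G\,e^{\beta k(M(z)-W(z)-\bar u(w)+W(w))}\Big]\lesssim e^{-\beta k^2\tau}\,\E[\one_{\G_6}\Theta]\le N^{3\beta+2},
\end{equation}
because $k^2\tau=(k^2/2-2)\log N$.

Let $\Lambda=\int(\bar u-W)\chi$. Average \eqref{cancel} against $\chi$ in the variable that lies in $\supp\chi$, and use Jensen's inequality and $\bar u\le M$. For every $z\in\D'$ this gives both
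\[
\E\big[\one_\G\,e^{\beta k(M(z)-W(z)-\Lambda)}\big]\lesssim N^{3\beta+2}
\quad\text{and}\quad
\E\big[\one_\G\,e^{\beta k(\Lambda-\bar u(z)+W(z))}\big]\lesssim N^{3\beta+2}.
\]
There are $O(N^{1-2\delta})$ grid points. By Markov's inequality, with high probability both exponents are at most $(3\beta+3)\log N$ at all of them.

It remains to see that $\Lambda/\log N\to0$ in probability. Taking $f=\pm f_{w,\epsilon}/\sqrt{\log N}$ in \eqref{laplace} gives $\E[\one_\G|W(w)|]\lesssim\sqrt{\log N}$, which controls $\int W\chi$. Proposition \ref{constant} controls $\int\bar u\chi$.
\end{proof}

\begin{lem}\label{maxW}
Let $B\subseteq\D'$ be a fixed disk and $\mathcal Z=B\cap\epsilon\Z^2$. With high probability,
\[
(1-5\delta)\log N\le\sqrt\beta\,\max_{z\in\mathcal Z}W(z)\le\log N .
\]
\end{lem}

\begin{proof}
For $0\le t\le\tau$ let $\Gamma_t(z)=\sqrt\beta\,W[f_{z,Re^{-t}}]$, so that $\Gamma_\tau=\sqrt\beta\,W$. By \eqref{laplace} and \eqref{cov}, joint exponential moments on $\G$ of up to three such variables agree, up to a factor $1+o(1)$, with those of centered Gaussian variables. The covariance associated with $\Gamma_s(z)$ and $\Gamma_t(w)$ is
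\[
\min\big(s,\,t,\,\log_+(R/|z-w|)\big)+O(1),
\]
and it is zero if $|z-w|\ge2R$. In particular
\[
\PP\big(\G\cap\{\Gamma_\tau(z)>\log N\}\big)\lesssim e^{2\tau}N^{-2}\le N^{-1}.
\]
Since $|\mathcal Z|\asymp\epsilon^{-2}=o(N)$, the upper bound follows.

For the lower bound, let $\kappa=\delta/2$ and $J=\{0,1,\dots,\lfloor\tau\rfloor\}\cup\{\tau\}$. Let $B_z$ be the event that $|\Gamma_t(z)-2t|\le\kappa\log N$ for all $t\in J$. Put
\[
Y_z=\one_\G\exp\big(2\Gamma_\tau(z)-2\langle f_{z,\epsilon},f_{z,\epsilon}\rangle\big),\qquad
S=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}Y_z\one_{B_z}.
\]
We have $\E Y_z=1+o(1)$ and $\E[Y_ze^{\pm\kappa(\Gamma_t(z)-2t)}]\lesssim e^{\kappa^2t/2}\le N^{\kappa^2/4}$. Hence $\E[Y_z\one_{B_z^c}]\lesssim N^{-3\kappa^2/4}\log N$, and $\E S\to1$.

If $|z-w|\ge2R$, then $\E[Y_zY_w]=1+o(1)$. Otherwise let $t\in J$ be the integer part of $\log_+\big(R/(|z-w|\vee\epsilon)\big)$. The variance associated with $\Gamma_\tau(z)+\Gamma_\tau(w)-\Gamma_t(z)$ is $2\tau-t+O(1)$, so
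\[
\E[Y_zY_w\one_{B_z}]\le N^{2\kappa}e^{4t}\,\E\big[Y_zY_we^{-2\Gamma_t(z)}\big]\lesssim N^{2\kappa}e^{2t}.
\]
The close pairs with a given $t$ form a fraction $O(R^2e^{-2t})$ of all pairs. Therefore
\[
\E S^2\le1+o(1)+CR^2N^{2\kappa}\log N=1+o(1).
\]
Thus $S\to1$ in probability. So with high probability some $B_z$ occurs, and then $\Gamma_\tau(z)\ge2\tau-\kappa\log N\ge(1-5\delta)\log N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{submean}, $\Phi\le u+C$. The disks $\D(z,\epsilon)$ with $z\in\D'\cap\epsilon\Z^2$ cover $\D$. Also, $\bar u(z)$ is an average of $\Phi$ over $\D(z,2\epsilon)$. Hence
\[
\max_{\D(x_0,r/2)\cap\epsilon\Z^2}\bar u\ \le\ \max_\D\Phi\ \le\ \max_{\D'\cap\epsilon\Z^2}M+C .
\]
By Lemmas \ref{compare} and \ref{maxW}, with high probability
\[
\frac{1-5k^{-2}}{\sqrt\beta}-\frac{C_\beta}k\le\frac{\max_\D\Phi}{\log N}\le\frac1{\sqrt\beta}+\frac{C_\beta}k+o(1).
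\]
The middle term and $C_\beta$ do not depend on $k$, and $k$ is arbitrary.
\end{proof}

\section{Main Technical Estimates}\label{techsec}

\subsection{The A Priori Bound}
Since $\nu$ has compact support and total mass zero, $\Phi$ and $u$ are harmonic near the point $\infty$ of the Riemann sphere and vanish there. In particular $u=O(|x|^{-1})$ and $\nabla u=O(|x|^{-2})$ at infinity, for each fixed configuration.

\begin{proof}[Proof of Proposition \ref{apriori}]
Let $\Phi_i=\sum_{j\ne i}\log|\cdot-x_j|+N\g*\mu$ be the potential with $x_i$ deleted. Put $m=\max_\Sigma\Phi$ and $m_i=\max_\Sigma\Phi_i$. Both functions are subharmonic on the complement of $\Sigma$ in the sphere. So $\Phi\le m$ and $\Phi_i\le m_i$ everywhere, and $m\ge\Phi(\infty)=0$.

Given the other particles, $x_i$ has density $Z_i^{-1}e^{\beta(\Phi_i-N\zeta)}$. We have $\Delta(\Phi_i-N\zeta)\ge-N\Delta V$, so \eqref{submean} applies to this function at a point of $\Sigma$ where $\Phi_i=m_i$. With Jensen's inequality it gives $Z_i\gtrsim\eta^2e^{\beta m_i}$. Let
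\[
\xi_i=\big(m_i-\Phi_i(x_i)\big)+N\zeta(x_i),
\]
a sum of two nonnegative terms. By \eqref{integrable},
\[
\E\big[e^{\beta\xi_i/2}\,\big|\,(x_j)_{j\ne i}\big]=\frac1{Z_i}\int e^{\frac\beta2(m_i+\Phi_i-N\zeta)}\lesssim N\int e^{-\beta N\zeta/2}\lesssim N .
\]
So with high probability $\xi_i\le6\beta^{-1}\log N$ for all $i$. We work on this event. It gives the stated bound on $\zeta(x_i)$. In particular the particles lie in a fixed bounded set, and hence $m\le m_i+C$.

By \eqref{submean}, the mean of $\Phi=\Phi_i+\log|\cdot-x_i|$ over $\D(x_i,2\eta)$ is at least
\[
\Phi_i(x_i)+\log\eta-C\ge m-C\log N .
\]
Since $m-\Phi\ge0$, it follows that $m-u=(m-\Phi)*\rho_\eta\le C\log N$ on each $\D(x_i,\eta)$. On the complement of these disks in the sphere, $u$ is superharmonic. Therefore $m-C\log N\le u\le m$ everywhere. Evaluating at $\infty$ gives $0\le m\le C\log N$.
\end{proof}

A bound on $u$ allows us to replace sums over particles by integrals. Let $\osc\varphi(x)$ be the oscillation of $\varphi$ on the open disk of radius $4\eta$ about $x$.

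\begin{lem}\label{quadlem}
Fix $m\ge1$ and let $X\in\G_m$. For all $y\in\R^2$ and $s\ge\eta$,
\begin{equation}\label{count}
|\nu|(\D(y,s))\lesssim(\log N)^mNs^2,\qquad \int\frac{d|\nu|(x)}{N(|x-y|+\eta)^2}\lesssim(\log N)^{m+1}.
\end{equation}
For every bounded Borel function $\varphi$ tending to zero at infinity,
\begin{equation}\label{quad}
\Big|\int\varphi\,d\nu\Big|\lesssim(\log N)^mN\int\osc\varphi(x)\,dx .
\end{equation}
\end{lem}

\begin{proof}
We have $\Delta u=2\pi\,\nu*\rho_\eta$. If $\theta$ is smooth and $\theta,\nabla\theta$ tend to zero at infinity, Green's formula gives
\begin{equation}\label{green}
\Big|\int\theta*\rho_\eta\,d\nu\Big|\le\|u\|_\infty\int|\Delta\theta| .
\end{equation}
Take for $\theta$ a cutoff function equal to $1$ on $\D(y,2\eta)$ and supported in $\D(y,3\eta)$. This proves the first bound in \eqref{count} for $s=\eta$, and covering gives it for $s\ge\eta$. The second follows by summing over dyadic annuli up to radius $1$ and using $|\nu|(\R^2)=2N$ beyond.

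For \eqref{quad}, take $\theta=\varphi*\rho_\eta$, for which $|\Delta\theta|\lesssim N\osc\varphi$. The remainder $|\varphi-\theta*\rho_\eta|(y)$ is at most the mean of $\osc\varphi$ over $\D(y,\eta)$. Integrate this against $|\nu|$, using Fubini's theorem and \eqref{count}.
\end{proof}

\subsection{Moving $k$ Particles}
We will move $k$ particles from near $w$ to near $z$. The first task is to find particles at which the smoothed potential is not much above its local average.

\begin{lem}\label{select}
Let $X\in\G_6$ and $w\in\K$. For large $N$, at least $k$ particles $x_i\in\D(w,\epsilon)$ satisfy $u*\rho_\eta(x_i)\le\bar u(w)+1$.
\end{lem}

\begin{proof}
Let $\theta=\rho_\epsilon(\cdot-w)$ and $v=u-\bar u(w)$. Then $|v|\le L$ and $\int\theta v=0$. Integrating by parts,
\[
2\pi\int(\theta v)*\rho_\eta\,d\nu=\int\theta v\,\Delta v=-\int\theta|\nabla v|^2+\frac12\int v^2\Delta\theta\le L\epsilon^{-2}=o(N).
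\]
Since $\mu$ is Lipschitz near $w$ and $\int\theta v=0$, the background $N\mu$ contributes $O(NL\epsilon)=o(N)$ to the left side. Moreover $(\theta v)*\rho_\eta-\theta\,(v*\rho_\eta)$ is bounded by $L\eta\epsilon^{-3}$ and supported in $\D(w,2\epsilon)$. By \eqref{count}, its sum over the particles is $O(LN\eta/\epsilon)=o(N)$. Hence
\begin{equation}\label{onsager}
\sum_i\theta(x_i)\,v*\rho_\eta(x_i)\le o(N).
\end{equation}
On the other hand, $\sum_i\theta(x_i)=N\mu(w)+o(N)$ by \eqref{quad}. If fewer than $k$ particles in $\D(w,\epsilon)$ had $v*\rho_\eta(x_i)\le1$, the left side of \eqref{onsager} would be at least $\sum_i\theta(x_i)-L\epsilon^{-2}\ge cN$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exchange}]
Let $X\in\G_6$, and let $I$ be a set of $k$ indices given by Lemma \ref{select}. Write $X=(X_I,X_{I^c})$, and let $\Phi_I=\sum_{i\notin I}\log|\cdot-x_i|+N\g*\mu$. For $Y=(y_1,\dots,y_k)\in\Sigma^k$, set
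\[
U(Y)=\sum_j\Phi_I(y_j)+\sum_{j<l}\log|y_j-y_l| .
\]
Because $\zeta=0$ on $\Sigma$, the sum $\HN(Y,X_{I^c})+U(Y)$ does not depend on $Y$.

For $i\in I$, inequality \eqref{submean} and the bound $\log|\cdot|*\rho_\eta\ge\log\eta-C$ give
\[
\Phi_I(x_i)\le\Phi_I*\rho_\eta*\rho_\eta(x_i)+C\le u*\rho_\eta(x_i)-k\log\eta+C .
\]
By the choice of $I$, therefore,
\begin{equation}\label{remove}
U(X_I)\le k\bar u(w)-k^2\log\eta+\binom k2\log\epsilon+C .
\end{equation}

Next pick $z^*\in\D(z,\epsilon)$ with $u(z^*)=M(z)$. The deleted particles are at bounded distance from $z^*$, so $\Phi_I*\rho_\eta(z^*)\ge M(z)-C$. Hence
\begin{equation}\label{insert}
\int U(Y)\prod_j\rho_\eta(y_j-z^*)\,dY\ge kM(z)+\binom k2\log\eta-C .
\end{equation}
Combine \eqref{remove} and \eqref{insert}, and apply Jensen's inequality. Using $\rho_\eta\lesssim\eta^{-2}$ and $(\epsilon/\eta)^{k^2}=N$, we get
\begin{equation}\label{move}
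e^{\beta k(M(z)-\bar u(w))}\,e^{-\beta\HN(X)}\lesssim N^{\beta k^2/2+\beta/2}\,\eta^{-2k}\int_{\D(z,2\epsilon)^k}e^{-\beta\HN(Y,X_{I^c})}\,dY .
\end{equation}

By \eqref{count}, $X_{I^c}$ belongs to the set $\mathcal S$ of $(N-k)$-point configurations with at most $n_0=LN^{2\delta}$ points in $\D(z,2\epsilon)$. So on $\G_6$ we may multiply the right side of \eqref{move} by the indicator of $\{X_I\in\D(w,\epsilon)^k,\ X_{I^c}\in\mathcal S\}$, and then sum over all index sets $I$ of size $k$. Now integrate in $X$ and divide by $Z_{N,\beta}$. The integral over $X_I$ gives the factor $(\pi\epsilon^2)^k$. Renaming $Y$ as $X_I$, we obtain
\[
\E\Big[\one_{\G_6}e^{\beta k(M(z)-\bar u(w))}\Big]\lesssim N^{\beta k^2/2+\beta/2}\Big(\frac\epsilon\eta\Big)^{2k}\,\E\,\#\big\{I:X_I\in\D(z,2\epsilon)^k,\ X_{I^c}\in\mathcal S\big\}.
\]
If there is any such $I$, the disk $\D(z,2\epsilon)$ contains at most $n_0+k$ particles. So there are at most $(n_0+k)^k$ such sets. The right side is therefore at most $LN^{\beta k^2/2+\beta/2+4/k}$, and $4/k<2$.
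\end{proof}

\subsection{The Transport}

\begin{proof}[Proof of Proposition \ref{transport}]
Write $\psi=\psi_f$ and $T=T_f$. Let $z_j$ be the centers occurring in $f$, and put $\dd(x)=\epsilon+\min_j|x-z_j|$. The field $\psi$ is $C^1$ and is supported in a fixed compact subset of the interior of $\Sigma$. By \eqref{fbounds} and \eqref{count},
\begin{equation}\label{psibounds}
|\psi|\lesssim\frac1{N\dd}\le N^{-\delta}\eta,\qquad |D\psi|\lesssim\frac1{N\dd^2}\le N^{-2\delta},\qquad \int\frac{d|\nu|}{N\dd^2}\lesssim(\log N)^{m+1}\ \text{ on }\G_m .
\end{equation}
In particular $T$ is a diffeomorphism of $\R^2$ that preserves $\Sigma$.

\smallskip
\emph{Proof of (a).} Fix $y\in\R^2$. Let $\lambda(x)=(\log|\cdot|*\rho_\eta)(x-y)$ and $\ee(x)=|x-y|+\eta$, so that $|\nabla^j\lambda|\lesssim\ee^{-j}$ for $j=1,2$. Then
\begin{equation}\label{shift}
u_{TX}(y)-u_X(y)=\sum_i\big(\lambda(Tx_i)-\lambda(x_i)\big)=O\Big(\sum_i\frac1{N\dd(x_i)\ee(x_i)}\Big).
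\end{equation}
The last sum changes by at most a bounded factor if each $x_i$ is replaced by $Tx_i$. If one of $X$, $TX$ lies in $\G_m$, the sum is thus $O((\log N)^{m+1})$ by \eqref{count}, \eqref{psibounds} and Cauchy--Schwarz. So the other lies in $\G_{m+2}$.

\smallskip
\emph{Proof of (b).} Let $X\in\G$ and $\varphi=\psi\cdot\nabla\lambda$. By Taylor's formula, \eqref{shift} equals $\sum_i\varphi(x_i)$ up to an error of order $\|\psi\|_\infty^2\sum_i\ee(x_i)^{-2}\le LN^{-2\delta}$. The function $\varphi$ is supported in $\Sigma$, and
\[
\osc\varphi\lesssim\frac\eta N\Big(\frac1{\dd\,\ee^2}+\frac1{\dd^2\ee}\Big)\lesssim\frac{\eta}{N\epsilon}\Big(\frac1{\ee^2}+\frac1{\dd^2}\Big).
\]
So $|\int\varphi\,d\nu|\le LN^{-\delta}$ by \eqref{quad}. Finally,
\[
N\int\varphi\,d\mu=-\frac1{2\pi}\int\nabla f\cdot\nabla\lambda=f*\rho_\eta(y)=f(y)+O(\eta/\epsilon).
\]

\smallskip
\emph{Proof of (c).} By the change of variables $X\mapsto TX$, it suffices to show that, uniformly on $\G$,
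\begin{equation}\label{goal}
\HN(TX)-\HN(X)-\frac1\beta\sum_i\log\det DT(x_i)=W[f]+\frac12\langle f,f\rangle+o(1).
\end{equation}
Identify $\R^2$ with $\mathbb C$, and set $a(x,y)=\frac{\psi(x)-\psi(y)}{x-y}$, with $a(x,x)=0$. For $x\ne y$,
\begin{equation}\label{abounds}
|a|\lesssim\frac1{N\dd(x)\dd(y)},\qquad |\nabla_ya|\lesssim\frac1{N\dd(x)\dd(y)}\Big(\frac1{|x-y|}+\frac1{\dd(y)}\Big).
\end{equation}
Indeed, if $|x-y|\le\dd(x)/2$, the first bound follows from the bound on $D\psi$. Otherwise $|x-y|\gtrsim\dd(x)\vee\dd(y)$, and it follows from the bound on $\psi$. For the second, use $|\nabla_ya|\lesssim(|D\psi(y)|+|a|)/|x-y|$ and $\dd(x)\le\dd(y)+|x-y|$.

We now expand
\[
\g(Tx-Ty)-\g(x-y)=-\log|1+a|=-\re a+\tfrac12\re a^2+O(|a|^3).
\]
We also expand $V\circ T$ to second order and $\log\det DT$ to first order. The terms linear in $\psi$ add up to $W[f]$. By \eqref{psibounds} and \eqref{abounds}, the remainders are of order
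\[
\sum_{i,j}|a(x_i,x_j)|^3+N\sum_i|\psi(x_i)|^3+\sum_i|D\psi(x_i)|^2\le LN^{-2\delta}.
\]
So the left side of \eqref{goal} is $W[f]+Q(\sum_i\delta_{x_i})+o(1)$, where
\[
Q(\sigma)=\frac14\iint\re a^2\,d\sigma\,d\sigma+\frac N2\int D^2V(\psi,\psi)\,d\sigma .
\]

Next we replace $\sum_i\delta_{x_i}$ by $N\mu$ in $Q$. Use the first bound in \eqref{abounds} when $|x-y|\le8\eta$, and both bounds otherwise. This gives
\[
\osc\big(a(x,\cdot)^2\big)(y)\lesssim\frac{\eta}{N^2\dd(x)^2\dd(y)^2}\Big(\frac1{|x-y|}+\frac1{\dd(y)}\Big).
\]
We have $\int\dd^{-3}\lesssim1/\epsilon$. Splitting at $|x-y|=\epsilon$ and using H\"older's inequality on the outer part, we also have $\int\dd(y)^{-2}|x-y|^{-1}dy\lesssim1/\epsilon$. By \eqref{quad},
\[
\Big|\int a(x,y)^2\,d\nu(y)\Big|\le\frac{LN^{-\delta}}{N\dd(x)^2}.
\]
Since $a$ is symmetric, the change in the double integral in $Q$ is at most the integral of this bound against $|\nu|$. That is at most $LN^{-\delta}$ by \eqref{psibounds}. Likewise $\osc\big(ND^2V(\psi,\psi)\big)\lesssim\eta/(N\dd^3)$, so the single integral changes by at most $LN^{-\delta}$.

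It remains to compute $Q(N\mu)$. It is the coefficient of $t^2$ in the expansion of $N^2\mathcal I_V(\mu_t)$ at $t=0$, where $\mu_t$ is the image of $\mu$ under $\mathrm{Id}+t\psi$. Since $\mu_t$ is supported in $\Sigma$, where $\zeta=0$,
\[
\mathcal I_V(\mu_t)-\mathcal I_V(\mu)=\frac12\iint\g(x-y)\,d(\mu_t-\mu)(x)\,d(\mu_t-\mu)(y).
\]
As $t\to0$, the density $N(\mu_t-\mu)/t$ converges uniformly to $-N\dv(\mu\psi)=\Delta f/2\pi$. Since $\g*\Delta f=-2\pi f$, we conclude that $Q(N\mu)=\frac12\langle f,f\rangle$. This proves \eqref{goal}.
\end{proof}

\subsection{The Additive Constant}\label{constantsec}
This is the only part of the argument that uses the smoothness of $\partial\Sigma$. We begin with a global estimate for a fixed vector field.

\begin{lem}\label{commutator}
Fix $\psi\in C_c^1(\R^2;\R^2)$, and let
\[
A=\iint_{x\ne y}\psi(x)\cdot\frac{x-y}{|x-y|^2}\,d\nu(x)d\nu(y).
\]
There is a constant $C$ such that $|A|\le CN$ with high probability.
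\end{lem}

\begin{proof}
Write
\begin{equation}\label{split}
\log|\cdot|=\log|\cdot|*\rho_\eta*\rho_\eta-b .
\end{equation}
By Newton's theorem and scaling, $b$ is radial, nonnegative and supported in $\D(0,2\eta)$. It satisfies $|\nabla b(x)|\le1/|x|$ and $\int b\lesssim\eta^2$, and $b\ge1$ on some disk $\D(0,c\eta)$. Put
\[
P=(|\nu|\otimes|\nu|)\{|x-y|\le2\eta\},\qquad \mathcal E=\int|\nabla u|^2+P .
\]

\emph{Step 1: $|A|\lesssim\mathcal E$.} Insert \eqref{split} into $A$. After symmetrization in $x$ and $y$, the contribution of $b$ is $O(P)$. The smooth kernel has zero gradient at the origin, so it contributes $\int\psi\cdot(\nabla u*\rho_\eta)\,d\nu$. Moving $\psi$ inside the convolution costs at most
\[
C\eta\int|\nabla u|\,(|\nu|*\rho_\eta)\le C\eta\,\|\nabla u\|_2\,\big\||\nu|*\rho_\eta\big\|_2\lesssim\|\nabla u\|_2\sqrt P\le\mathcal E .
\]
What is left is
\[
\frac1{2\pi}\int(\psi\cdot\nabla u)\,\Delta u=\frac1{2\pi}\int\Big(\frac12|\nabla u|^2\dv\psi-\nabla u\cdot(D\psi)\nabla u\Big)=O(\mathcal E).
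\]

\emph{Step 2: $\mathcal E$ is controlled by the energy.} Let $F=\frac12\iint_{x\ne y}\g(x-y)\,d\nu\,d\nu$. By \eqref{zeta}, $\HN=N^2\mathcal I_V(\mu)+F+N\sum_i\zeta(x_i)$. Inserting \eqref{split} and subtracting the $N$ diagonal terms of the smooth kernel gives
\[
2F=\frac1{2\pi}\int|\nabla u|^2+\sum_{i\ne j}b(x_i-x_j)+N\log\eta+O(N).
\]
Tile the plane by squares $q$ of diameter $c\eta$, containing $n_q$ particles each. Every square is within $2\eta$ of boundedly many others. Hence $P\lesssim N+\sum_qn_q^2\le2N+\sum_{i\ne j}b(x_i-x_j)$, and
\begin{equation}\label{Flower}
F\ge c\,\mathcal E-\tfrac14N\log N-CN .
\end{equation}

\emph{Step 3: the energy is typically small.} Let $p=\lceil\sqrt N\rceil$. Cut a square containing $\Sigma$ into at most $p$ vertical strips, each with $\mu$-mass in $\{1/N,\dots,p/N\}$. Cut the strips horizontally into rectangles $Q_1,\dots,Q_N$ of mass $1/N$. Their widths and heights add up to $O(\sqrt N)$. Let $\mu_i=N\mu|_{Q_i}$. By concavity of the logarithm,
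\[
\int F\,d\mu_1\cdots d\mu_N=\frac12\sum_i\iint\log|x-y|\,d\mu_i\,d\mu_i\le\frac12\sum_i\log\diam Q_i\le-\frac N4\log N+CN .
\]
Each $\mu_i$ has density at most $CN$ and is supported where $\zeta=0$. Summing over the $N!$ assignments of particles to rectangles and using Jensen's inequality, we get
\[
\int e^{-\beta(F+N\sum_i\zeta(x_i))}\,dX\ge\frac{N!}{(CN)^N}\int e^{-\beta F}\,d\mu_1\cdots d\mu_N\ge e^{\frac\beta4N\log N-CN}.
\]
Together with \eqref{Flower} and \eqref{integrable}, this gives $\E e^{c\beta\mathcal E}\le e^{CN}$. So $\mathcal E\le CN$ with high probability, for a larger constant $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{constant}]
We have $\|u-\Phi\|_{L^1}\le2N\|\g-\g*\rho_\eta\|_{L^1}\lesssim1$. On $\G_2$ we also have $|\int(\bar u-u)\chi|\le L\epsilon$. So it suffices to show that $\int\Phi\chi$ is bounded in probability.

Let $h$ be given by (F3). Extend the field $\nabla h/\mu$ from $\Sigma$ to a field $\psi\in C_c^1(\R^2;\R^2)$, and let
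\[
S=\frac1N\sum_i\psi(x_i)\cdot\nabla_{x_i}\HN .
\]
Applying $\mathrm{Id}\pm\psi/N$ to all particles changes $\HN$ by $\pm S+O(1)$, by Taylor's formula, and has Jacobian $e^{O(1)}$. Hence $\E e^{\mp\beta S}\lesssim1$, and $S$ is bounded in probability.

By \eqref{zeta}, $\nabla_{x_i}\HN=N\nabla\zeta(x_i)-\int_{y\ne x_i}\frac{x_i-y}{|x_i-y|^2}\,d\nu(y)$. With $A$ as in Lemma \ref{commutator}, it follows that
\[
S=\sum_i\psi\cdot\nabla\zeta(x_i)-\int_\Sigma\nabla h\cdot\nabla\Phi-\frac AN .
\]
By Green's formula and (F2),
\[
\int_\Sigma\nabla h\cdot\nabla\Phi=\int_{\partial\Sigma}\Phi\,\omega-\int\Phi\chi=\sum_iG(x_i)-\int\Phi\chi .
\]
Therefore
\begin{equation}\label{last}
\int\Phi\chi=S+\frac AN+\sum_i\big(G-\psi\cdot\nabla\zeta\big)(x_i).
\end{equation}
The first two terms are bounded in probability. Only particles outside $\Sigma$ contribute to the sum.

By (F1), $\zeta$ and $G$ are $C^{2,\alpha}$ up to $\partial\Sigma$ from outside. Since $\nabla\zeta=0$ on $\partial\Sigma$ and $\Delta\zeta=\Delta V$ outside $\Sigma$, the exterior Hessian of $\zeta$ on $\partial\Sigma$ is $\Delta V\,n\otimes n$. Also $\Delta V\,\psi\cdot n=2\pi\omega=\partial_nG$ there. So at $x=y+sn(y)$, with $y\in\partial\Sigma$ and $s>0$ small,
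\[
\zeta(x)\gtrsim s^2,\qquad \psi\cdot\nabla\zeta(x)=2\pi\omega(y)s+O(s^{1+\alpha})=G(x)+O(s^{1+\alpha}).
\]
By \textbf{(A1)} and \textbf{(A2)}, the first estimate extends to $\zeta\gtrsim\min(\dist(\cdot,\Sigma)^2,1)$ on $\R^2$. Proposition \ref{apriori} thus shows that, with high probability, $X\in\G_2$ and all particles are within $s_0=C\eta\sqrt{\log N}$ of $\Sigma$. By \eqref{count}, at most $LNs_0$ of them then lie outside $\Sigma$. The sum in \eqref{last} is therefore $O(LNs_0^{2+\alpha})=o(1)$.
\end{proof}

\end{document}
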